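# Smooth Top-k Losses Merge Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained with cross-entropy on balanced data tends to place its $n$ classes at the vertices of a regular simplex. In the unconstrained features model, this simplex is provably optimal for the standard classification losses. We ask what the smooth top-$k$ loss of Berrada, Zisserman and Kumar does instead. We show that it merges classes: as the temperature decreases, the optimum passes through $k$ phases. In phase $m$, the classes split into groups of size $m$, and all classes of a group have identical weights and identical features. The top-$k$ error is zero, yet no classifier built on these features has top-1 accuracy above $1/m$. For fixed $k$ and large $n$, we locate every transition and determine all global minimizers when $m$ divides $n$. Without divisibility, the description holds approximately for all but a bounded number of classes. Merged configurations become local minima long before they are optimal, so that the benign landscape of cross-entropy is lost as well.

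## 1 Introduction

The top-$k$ error lets a classifier name $k$ labels, and is widely used when labels are ambiguous. Berrada et al. (2018) optimize it with a loss $L_{k,\tau}$, obtained by smoothing a top-$k$ hinge loss at a temperature $\tau$. They recommend the lowest temperatures at which training still succeeds. On clean CIFAR-100, their loss matches cross-entropy in top-5 accuracy and loses seven points of top-1 accuracy. It is natural to ask what such a loss does to the representation, and what role the temperature plays.

For cross-entropy, the answer is known as neural collapse (Papyan et al., 2020): each class shrinks to a point, and these points form a regular simplex. The same geometry is optimal for so many losses that the choice of loss is often regarded as irrelevant to it (Zhou et al., 2022b).

We show that this fails for $L_{k,\tau}$ whenever $k\ge2$, even with balanced classes and unlimited dimension. The usual simplex is optimal until $1/\tau$ is of order $n/k$. Beyond this point the classes merge in pairs, then in triples, and so on up to groups of size $k$. The groups are arbitrary, so the optimum breaks the symmetry between classes. Smoothing therefore does more than ease the optimization: it is what keeps the classes apart. We also show that super-exponentially many merged local minima exist as soon as $1/\tau\ge 2\log n$.

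## 2 Related Work

**Top-$k$ Loss Functions.** The top-$k$ hinge loss is due to Lapin et al. (2015). The theory of such losses has focused on calibration (Lapin et al., 2016; Yang & Koyejo, 2020; Finocchiaro et al., 2022), which concerns the scores of one input at a time. Garcin et al. (2022) propose a different smoothing, and Sawada et al. (2020) study trade-offs between top-1 and top-$k$ accuracy. We know of no earlier description of the features that a top-$k$ loss selects.

**Neural Collapse.** The unconstrained features model was introduced by Mixon et al. (2022) and Fang et al. (2021). In it, the simplex is optimal for cross-entropy (Lu & Steinerberger, 2022; Zhu et al., 2021) and for the square loss (Zhou et al., 2022a). For cross-entropy, all local minima are global, both with weight decay (Zhu et al., 2021) and with normalized features (Yaras et al., 2022). Closest to our work, Zhou et al. (2022b) prove optimality of the simplex for a family that includes label smoothing and the focal loss. Their key assumption is that equal wrong scores are best among wrong scores with a given sum. We will see that $L_{k,\tau}$ has this property only over a bounded range of scores.

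Known departures from the simplex come from class imbalance (Fang et al., 2021), a small feature dimension (Jiang et al., 2024) or several regularized layers (Súkeník et al., 2024). Here the cause is the loss alone.

**Tools.** Lemma 1(i) is familiar from volume sampling (Deshpande et al., 2006). Lemma 2 varies two coordinates at a time, as in Hoeffding (1956). The spectral norm bound that opens Lemma 8 is the standard second-order condition used by Zhu et al. (2021).

## 3 Top-k Neural Collapse

### 3.1 Background: Unconstrained Features

**Loss.** Let $\sigma_i$ be the $i$-th elementary symmetric polynomial. Given scores $s\in\mathbb R^n$ and a label $y$, we define the *gaps* $t_j=(s_y-s_j)/(k\tau)$ for $j\ne y$. The loss of Berrada et al. (2018) can be written as:
$$L_{k,\tau}(s,y)=\tau\log\big(1+e^{1/\tau-g(t)}\big),\qquad g(t)\triangleq-\log\frac{\sigma_k(e^{-t})}{\sigma_{k-1}(e^{-t})}.$$
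We call $g$ the *soft margin*. It is a smooth version of the $k$-th smallest gap.

**Model.** Each class $y$ has a weight $w_y\in\mathbb R^d$, which is a row of $W$, and $N$ samples with free features $h_{y,i}\in\mathbb R^d$. The objective is:
$$J(W,H)\triangleq\frac1{nN}\sum_{y=1}^n\sum_{i=1}^N\Big[L_{k,\tau}(Wh_{y,i},y)+\frac\lambda2\big(\|w_y\|^2+\|h_{y,i}\|^2\big)\Big].$$
Unequal penalties on weights and features reduce to this case by rescaling. Throughout, we assume:
$$k\ge2,\qquad d\ge n\ge(k+2)^2,\qquad \tau>0,\qquad 0<\lambda\le \frac1{2k}.$$

**Definition 1.** Let $m$ divide $n$. Partition the classes into groups of size $m$, and assign the groups to the $n/m$ vertices of a centered regular simplex with squared edge length $2\gamma$. Set $w_y$ and every $h_{y,i}$ equal to the vertex of the group of $y$. We call the result an *$m$-fold simplex with margin $\gamma$*.

On each sample, the $m$ classes of the correct group tie, and all other scores are lower by $\gamma$. The case $m=1$ is ordinary neural collapse.

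### 3.2 The Cost of One Class

**Cost.** If $h_{y,i}=w_y$ and the weights are centered, the penalty on class $y$ is proportional to the sum of its gaps. Up to a constant factor, the class then costs:
$$E(t)\triangleq\phi(g(t))+\sum_jt_j,\qquad\phi(g)\triangleq\frac n{k\lambda}\log\big(1+e^{1/\tau-g}\big).$$
Let $t^{m,\beta}$ be the vector with $m-1$ zeros and $n-m$ entries equal to $\beta$. We define:
$$V_m\triangleq\min_{\beta\ge0}E(t^{m,\beta}),\qquad V\triangleq\min_{1\le m\le k}V_m,$$
and we write $\beta_m$ for a value of $\beta$ that attains $V_m$.

**Thresholds.** The phases depend on a single parameter:
$$b\triangleq\frac1\tau+\log\frac{1-k\lambda}{k\lambda}.$$
We set $b_0=-\infty$, $b_k=+\infty$, and for $1\le m<k$:
$$b_m\triangleq(n-m)\log\frac{k-m+1}{k-m}-\log\frac{n-k}{k-m}.$$

**Intuition.** When a class merges with one more class, it saves one gap, whose size is about $b$. For the hinge loss there is no drawback until the group has $k$ members. The soft margin, however, contains a bonus $\log(k-m+1)$ that shrinks as the group grows (Lemma 3). The lost bonus must be made up on about $n$ gaps, and the two effects balance at $b=b_m$.

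### 3.3 Global Minimizers

Below, $n_0$, $C$ and all implicit constants depend only on $k$.

**Theorem 1.** *There exist $n_0$ and $C$ such that the following holds for $n\ge n_0$. Let $m\le k$ divide $n$, and assume that*
$$b_{m-1}+C/n<b<b_m-C/n.$$
*Then $\beta_m$ is unique, and the global minimizers of $J$ are exactly the $m$-fold simplices with margin $k\tau\beta_m$.*

The table evaluates the thresholds for $k=5$. These values are indicative, since we do not compute $n_0$.

| $n$ | $b_1$ (pairs) | $b_2$ (triples) | $b_3$ (groups of 4) | $b_4$ (groups of 5) |
|---|---|---|---|---|
| 100 | 18.9 | 24.7 | 35.5 | 62.0 |
| 1000 | 217.4 | 281.3 | 398.0 | 683.5 |

**Relationship with the Hinge Loss.** As $\tau\to0$, $L_{k,\tau}$ converges uniformly to the rescaled hinge loss $l_k$ of Berrada et al., and $k\tau\beta_k\to k$ by Lemma 6. Thus for $n\ge n_0$ divisible by $k$, the $k$-fold simplices with margin $k$ also minimize the hinge objective.

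**Arbitrary Numbers of Classes.** A remainder in the division of $n$ by $m$ has a limited effect.

**Proposition 1.** *Let $n\ge n_0$, $2\le m\le k$, $0<\varepsilon\le1$ and $b_{m-1}+\varepsilon n\le b\le b_m-\varepsilon n$. At every global minimizer, all but $O(1/\varepsilon)$ classes split into groups of size exactly $m$. The ratio $\|w_j-w_y\|^2/(k\tau b)$ is at most $\varepsilon$ within a group, and exceeds $1/(2k^2)$ between groups.*

**Normalized Features.** With norm constraints in place of weight decay, no assumption on $n$ is needed beyond $n\ge(k+2)^2$. This covers $k=5$ with 100 or 1000 classes. Here $\lambda$ only serves to parameterize the radius.

**Proposition 2.** *Assume that a single $m\le k$ attains $V$, and that $m$ divides $n$. Constrain the squared norm of every weight and feature to be at most $k\tau\beta_m(1-m/n)$. Then the minimizers of the average loss are exactly the $m$-fold simplices with margin $k\tau\beta_m$. Moreover, if $b\ge(n-k)\log k$, then only $m=k$ attains $V$.*

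### 3.4 Local Minima

**Proposition 3.** *Let $n\ge n_0$ and $b\ge2\log n$. For every $m\le k$ dividing $n$, every $m$-fold simplex with margin $k\tau\beta_m$ is a local minimum of $J$. It is strict up to orthogonal transformations of $\mathbb R^d$.*

Suppose that $k$ divides $n$ and $2\log n\le b<b_1-C/n$. The ordinary simplex is then the only global minimizer. Yet each partition into groups of size $k$ gives a spurious local minimum, and there are $\exp\big((1-1/k+o(1))\,n\log n\big)$ such partitions. For $b>b_{k-1}+C/n$ the roles are reversed, and ordinary neural collapse is itself spurious.

## 4 Challenges and Proof Strategy

**Challenge.** The usual proof of neural collapse bounds the objective by a sum of costs $E(t_y)$, one per class, and minimizes each cost separately. For $k\ge2$ this gives nothing, because $E$ is unbounded below: sending one gap to $-\infty$ leaves the soft margin bounded. Negative gaps can only be controlled through the geometry that links the classes.

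**Strategy.** We first minimize $E$ over non-negative gaps (Appendices A and B). We then use optimality conditions to show that all weights and features have nearly the same norm, which splits the classes into clusters of size at most $k$. Within a cluster, a negative gap of $y$ against $j$ is paid for by the gap of $j$ against $y$. This cancellation yields an exact lower bound for each cluster (Appendix C).

## 5 Conclusion

The smooth top-$k$ loss has $k$ optimal geometries, and all but one of them erase distinctions between classes. A low temperature therefore carries a risk that the top-$k$ error does not reveal, which matters if the features are to be reused.

These results concern the unconstrained features model without a bias term. We have not run experiments, and we do not claim that merging explains the top-1 figures of Berrada et al. It remains open which local minimum gradient descent selects, and whether real networks choose semantically related classes to merge.

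## A Soft Margin: Properties

Asymptotic notation refers to $n\to\infty$ with $k$ fixed, uniformly in $\tau$ and $\lambda$. The letter $c$ denotes positive constants that depend only on $k$. We write $x=e^{-t}$, $R=e^{-g(t)}=\sigma_k(x)/\sigma_{k-1}(x)$ and $\rho_j=\partial g/\partial t_j$. The $j$-th largest entry of $x$ is $x_{[j]}$.

### A.1 Elementary Bounds

**Lemma 1.** *For every $t\in\mathbb R^{n-1}$:*

*(i) $\frac1k\sum_{j\ge k}x_{[j]}\le R\le\sum_{j\ge k}x_{[j]}$. In particular, at most $k-1$ gaps are smaller than $g(t)-\log k$.*

*(ii) $\sum_j\rho_j=1$ and $\frac1k\frac{x_jR}{(x_j+R)^2}\le\rho_j\le \frac{x_j}R$. In particular, $g$ is increasing in each gap.*

*(iii) If $p\ge k$ gaps are non-positive, then $R\ge(p-k+1)/k$.*

*Proof.* (i) The lower bound follows from $k\sigma_k(x)=\sum_{|S|=k-1}\big(\prod_{i\in S}x_i\big)\sum_{j\notin S}x_j$. For the upper bound, sort $x$ in decreasing order and split off the last index of each $k$-subset. This index is at least $k$.

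(ii) The sum is one because $R$ is homogeneous of degree one in $x$. Let $R_i'=\sigma_i(x_{\setminus j})/\sigma_{i-1}(x_{\setminus j})$. Differentiation gives:
$$\rho_j=\frac{x_j}{x_j+R_k'}-\frac{x_j}{x_j+R'_{k-1}}=\frac{x_j}{x_j+R_k'}\cdot\frac{R'_{k-1}-R'_k}{x_j+R'_{k-1}}.$$
Newton's inequalities imply $kR_k'\le(k-1)R'_{k-1}$. Since $R$ is a mediant of $R_k'$ and $R_{k-1}'$, it lies between them. These two facts give the lower bound. For the upper bound, the first fraction equals $x_j\sigma_{k-1}(x_{\setminus j})/\sigma_k(x)\le x_j/R$.

(iii) Lower $p$ entries of $x$ to one and the others to zero. By monotonicity, $R\ge\binom pk/\binom p{k-1}$. ∎

### A.2 Reduction to Two Levels

Fix some of the gaps, and maximize $g$ over the remaining *free* gaps, subject to a prescribed sum and a common lower bound $a$. We call a vector *two-level* if all its free gaps above $a$ are equal.

**Lemma 2.** *If a maximizer has free gaps $a<t_1<t_2$, then replacing them by $(a,\,t_1+t_2-a)$ gives another maximizer. Consequently there is a two-level maximizer. Moreover, either equal free gaps give the only maximizer, or some two-level maximizer has a free gap equal to $a$.*

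*Proof.* Fix $t_1+t_2$, and hence $x_1x_2$. Then $\sigma_k(x)$ and $\sigma_{k-1}(x)$ are positive affine functions of $x_1+x_2$, which increases strictly with $|t_1-t_2|$. Thus $g$ is strictly monotone or constant in $|t_1-t_2|$. At the given maximizer this quantity can move in both directions, so $g$ is constant. Each replacement increases the number of free gaps equal to $a$, and iteration gives the other claims. ∎

### A.3 Expansion and Equalization

**Lemma 3.** *Let $m\le k$ and $t=(t_1,\dots,t_{m-1},\beta,\dots,\beta)$. Assume that $ne^{t_j-\beta}\le\eta\le1$ for all $j<m$. Then*
$$g(t)=\beta-\log\frac{n-k}{k-m+1}+\chi(t_1,\dots,t_{m-1},\beta),$$
*where $\chi$ and its first two derivatives are $O(\eta)$.*

*Proof.* Let $r=k-m+1$ and $\xi_j=e^{t_j-\beta}$. We sort subsets by the number $i$ of indices $j<m$ that they omit:
$$R=e^{-\beta}\,\frac{\sum_i\binom{n-m}{r+i}\sigma_i(\xi)}{\sum_i\binom{n-m}{r-1+i}\sigma_i(\xi)}.$$
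The terms $i=0$ have ratio $(n-k)/r$. After division by its first term, each sum is one plus at most $2^k$ non-constant monomials in the $n\xi_j$, with coefficients in $[0,1]$. The result follows by taking logarithms. ∎

**Lemma 4.** *Let $n$ be large and $m\le k$. Assume that $m-1$ gaps are at most $\beta-2\log n$, and that the others have mean $\beta$ and are at least $\beta-n/(2k)$. Then replacing the latter by $\beta$ strictly increases $g$, unless they are already equal.*

*Proof.* We apply Lemma 2 with $a=\beta-n/(2k)$. It suffices to show that the equalized vector beats every two-level vector with $i\ge1$ free gaps equal to $a$.

If $m+i>k$, Lemma 1(i) gives $g\le\beta-2\log n+\log k$ for such a vector, and $g\ge\beta-\log n$ for the equalized one. If $m+i\le k$, the upper level is $\beta+i/(2k)+o(1)$. By Lemma 3, with $r=k-m+1$, the soft margin minus that of the equalized vector is:
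$$\frac i{2k}-\log\frac r{r-i}+o(1)\le-\frac i{2k}+o(1)<0.\qquad∎$$

## B The Cost of One Class: Properties

The function $\phi$ is strictly convex and decreasing. We have $\phi'=-n\alpha$, where:
$$\alpha(b+u)=\frac1{k\lambda+(1-k\lambda)e^u}\le2e^{-u}.\tag{1}$$
Thus $\alpha(g)<1$ if and only if $g>b$. Note also that $b>0$, and that $\phi''(b+u)$ is of order $n$ for bounded $u$.

### B.1 Minimizers

**Lemma 5.** *Every minimizer of $E$ over $t\ge0$ is a permutation of some $t^{m,\beta}$ with $m\le k$ and $\beta>0$. Hence the minimum is $V$. If all gaps are at least $-\epsilon$ for some $\epsilon\ge0$, then $E(t)\ge V-2k\epsilon$.*

*Proof.* The function $E$ attains its minimum over $t\ge-\epsilon$. At a minimizer, $\partial_jE=1-n\alpha\rho_j\ge0$ for all $j$. Summing over $j$ gives $\alpha<1$, so $g>0$ and $R<1$. By Lemma 1(iii), at most $2k-2$ gaps are non-positive. Raising them to zero increases $E$ by at most $2k\epsilon$. Therefore the last claim follows from the first.

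Now let $\epsilon=0$, and consider a two-level minimizer $t^{m,\beta}$. We have just seen that $\beta>0$ and $m<2k$. Since $\partial_jE$ vanishes at the $n-m$ positive gaps, these have the largest $\rho_j$. Hence $\rho_j\le1/(n-m)$ for all $j$. If $m>k$, then $1/k\le R<1$ by Lemma 1(iii), and Lemma 1(ii) gives $\rho_j\ge1/(k+1)^2$ at a zero gap. This contradicts $n\ge(k+2)^2$.

Finally, suppose that some minimizer is not two-level, and choose one with the most zeros. It has gaps $0<t_1<t_2$. The replacement of Lemma 2 must produce some $t^{m,\beta}$, with $\beta=t_1+t_2$. As $n-m\ge2$, the original vector has a third gap equal to $\beta$. Applying Lemma 2 to the pair $(t_1,\beta)$ instead gives a minimizer with gaps $0$, $t_2$ and $t_1+\beta$. It has more zeros and is not two-level, which is a contradiction. ∎

### B.2 Thresholds

We define $\psi_m(g)\triangleq\phi(g)+(n-m)g$. This function is convex, and $\psi_m'(b)=-m$. For $m\le k$ and $\beta\ge0$, Lemma 1(i) gives:
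$$\beta-\log(n-k)\le g(t^{m,\beta})\le\beta-\log\frac{n-k}k.\tag{2}$$
For $m=1$, the upper bound is an equality for all real $\beta$. Hence $E(t^{1,\beta})$ has a unique minimizer over $\mathbb R$. It is positive, and therefore equals $\beta_1$.

**Lemma 6.** *Let $n$ be large and $b\ge2\log n$. For $m\le k$, $\beta_m$ is unique and equals $b+\log n+O(1)$. For $m<k$:*
$$V_{m+1}-V_m=b_m-b+O(1/n).$$

*Proof.* Since $\phi''$ is of order $n$ near $b$, the function $\psi_m$ is minimal at $b+O(1/n)$, with value $\psi_m(b)+O(1/n)$. By convexity, $\psi_m(b+u)\ge\psi_m(b)+cn|u|$ for $|u|\ge1$.

Write $g=g(t^{m,\beta})$. By (2), $E(t^{m,\beta})=\psi_m(g)+(n-m)\log n+O(n)$. Every minimizer therefore has $g=b+O(1)$, that is, $\beta=b+\log n+O(1)$. On this interval, Lemma 3 applies with $\eta=O(e^{-b})=O(n^{-2})$. The second derivative of $E(t^{m,\beta})$ in $\beta$ is then at least $cn-O(n\eta)>0$, which gives uniqueness. We also obtain:
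$$V_m=\phi(b)+(n-m)\Big(b+\log\frac{n-k}{k-m+1}\Big)+O(1/n).$$
Subtracting consecutive values concludes the proof. ∎

## C Geometry of the Minimizers

### C.1 Reformulation

The objective $J$ is an average over $i$ of objectives with one sample per class and the same $W$. It therefore suffices to treat $N=1$, for global as well as local statements. We divide all vectors by $\sqrt{k\tau}$, and write:
$$z_{jy}=\langle w_j,h_y\rangle,\qquad t_{jy}=z_{yy}-z_{jy},\qquad t_y=(t_{jy})_{j\ne y},\qquad\delta_y=\tfrac12\|h_y-w_y\|^2.$$
Then $J=(k\lambda\tau/n^2)\,\mathcal E$, where:
$$\mathcal E\triangleq\sum_y\Big[\phi(g(t_y))+\frac n2\big(\|w_y\|^2+\|h_y\|^2\big)\Big].$$
Centering the weights preserves all gaps, and strictly lowers the penalty unless they are already centered. Except in Appendix C.6, we thus assume that $\sum_yw_y=0$. Then $\sum_jt_{jy}=nz_{yy}$, and:
$$\mathcal E=\sum_y\big[E(t_y)+n\delta_y\big].\tag{3}$$
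An $m$-fold simplex with margin $\beta_m$ has $\mathcal E=nV_m$.

### C.2 Bound on a Cluster

Let $G$ be a set of $m\le k$ classes. For $y\in G$, let $\bar t_y$ be the mean of the *outer* gaps $t_{jy}$, $j\notin G$. Let $\tilde t_y$ be obtained from $t_y$ by replacing each outer gap with $\bar t_y$, and let $u_y=\bar t_y-\beta_m$.

**Lemma 7.** *Let $n$ be large and $b\ge2\log n$. Assume that every $y\in G$ satisfies $\|w_y\|^2,\|h_y\|^2\le2b$, and $t_{jy}\le\bar t_y-\log n-0.6\,b$ for all $j\in G\setminus\{y\}$. Then:*
$$\sum_{y\in G}\big[E(\tilde t_y)+n\delta_y\big]\ge mV_m+c\sum_{\{j,y\}\subset G}\|w_j-w_y\|^2+c\sum_{y\in G}\Big(\delta_y+\frac{u_y^2}b\Big).$$

*Proof.* By the assumption and Lemma 6, Lemma 3 applies on the segment from $t^{m,\beta_m}$ to $\tilde t_y$, with $\eta=e^{-0.6b}$. Note that $nb\eta=o(1)$.

Let $g^*=g(t^{m,\beta_m})=b+O(1)$ and $\Delta=g(\tilde t_y)-g^*$. The norm bounds and $\sum_jt_{jy}=nz_{yy}$ give $u_y=O(b)$, so $\Delta=O(b)$. Since $\phi$ is convex and $\phi''\ge cn$ within distance one of $g^*$:
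$$\phi(g^*+\Delta)\ge\phi(g^*)+\phi'(g^*)\Delta+cn\Delta^2/b.$$
Let $Q_y=u_y^2+\sum_{j\in G\setminus\{y\}}t_{jy}^2$. By Lemma 3, $\Delta$ differs from its linearization by $O(\eta Q_y)$, and $\Delta^2\ge u_y^2/2-O(\eta^2Q_y)$.

At $t^{m,\beta_m}$, the derivative of $E$ in $\beta$ vanishes. Its derivative in each of the $m-1$ inner gaps is the same number $\kappa=1+O(n\eta)$, which does not depend on $y$. Therefore:
$$E(\tilde t_y)\ge V_m+\kappa\sum_{j\in G\setminus\{y\}}t_{jy}+cn\,u_y^2/b-O(n\eta)\,Q_y.$$
We sum over $y\in G$ and pair opposite gaps:
$$t_{jy}+t_{yj}=\langle h_y-h_j,\,w_y-w_j\rangle\ge\tfrac12\|w_y-w_j\|^2-2(\delta_y+\delta_j).$$
The negative terms are absorbed by $n\sum_y\delta_y$. Finally, $t_{jy}^2\le2b\|w_y-w_j\|^2$ by the Cauchy–Schwarz inequality. Since $nb\eta=o(1)$, the errors $O(n\eta)Q_y$ are absorbed as well. ∎

### C.3 Norms at a Minimizer

**Lemma 8.** *At a global minimizer, every class satisfies $g(t_y)>b$, and:*
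$$\|w_y\|^2,\ \|h_y\|^2\le b+o(b+n),\qquad z_{yy}\ge b-o(b+n).$$

*Proof.* Let $g_y=g(t_y)$, $\alpha_y=\alpha(g_y)$ and $\rho_{jy}=\rho_j(t_y)$. Define $U_{yy}=\alpha_y$ and $U_{jy}=-\alpha_y\rho_{jy}$ for $j\ne y$. Stationarity reads:
$$h_y=\sum_jU_{jy}w_j,\qquad w_j=\sum_yU_{jy}h_y.$$
As $d\ge n$ and the weights are centered, some unit vector $e$ is orthogonal to all weights, and hence to all features. For $p,q\in\mathbb R^n$, adding $\epsilon p_je$ to each $w_j$ and $\epsilon q_ye$ to each $h_y$ changes $\mathcal E$ by:
$$n\epsilon^2\big(\tfrac12\|p\|^2+\tfrac12\|q\|^2-p^\top Uq\big)+o(\epsilon^2).$$
So $U$ has spectral norm at most one. Its columns give $\alpha_y<1$, that is, $g_y>b$. Its rows give $\sum_{y\ne j}\alpha_y\rho_{jy}\le\sqrt n$.

We first bound the features. Lemma 1(ii) gives $\rho_{jy}\le e^{g_y-t_{jy}}$. Using $ve^{-v}\le1$ with $v=t_{jy}-g_y-2\log n$, we obtain:
$$\rho_{jy}(t_{jy}-g_y)\le2\rho_{jy}\log n+n^{-2}.\tag{4}$$
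By (1), $\alpha_yg_y\le b+1$. Therefore:
$$\|h_y\|^2=\alpha_y\sum_{j\ne y}\rho_{jy}t_{jy}\le B\triangleq b+2\log n+2.$$

Now let $\omega=\max_j\|w_j\|$ and $\Omega=\omega\sqrt B$, so that $|t_{jy}|\le2\Omega$. By Lemma 1(i), at least $n-k$ gaps of $y$ are at least $g_y-\log k$. Summing all its gaps gives:
$$z_{yy}\ge g_y-\log k-4k\Omega/n.\tag{5}$$
We combine (4), (5) and the bound on the rows of $U$:
$$\|w_j\|^2=\alpha_jz_{jj}+\sum_{y\ne j}\alpha_y\rho_{jy}(t_{jy}-z_{yy})\le\Big(1+\frac{4k}{\sqrt n}\Big)\omega\sqrt B+O(\sqrt n\log n).$$
Maximizing over $j$ and using the AM–GM inequality, we find $\omega^2\le(1+4k/\sqrt n)^2B+O(\sqrt n\log n)$. This bounds the weights, and (5) then bounds $z_{yy}$. ∎

### C.4 Global Minimizers

*Proof of Theorem 1.* Consider a global minimizer.

**Small $b$.** Suppose that $b\le n/(5k)$. Then $b<b_1$, so $m=1$. By Lemma 8, the gaps of any one class differ by at most $2n/(5k)+o(n)\le n/(2k)$. Lemma 4 gives $E(t_y)\ge V_1$, with equality only if all its gaps equal $\beta_1$. The value $nV_1$ is attained, so (3) forces $h_y=w_y$ and $\|w_j-w_y\|^2=t_{jy}+t_{yj}=2\beta_1$. This is a 1-fold simplex.

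**Clusters.** Suppose now that $b>n/(5k)$. By Lemma 8, all squared norms are $(1+o(1))b$ and $\delta_y=o(b)$. Hence:
$$t_{jy}=\tfrac12\|w_j-w_y\|^2+o(b).$$
Join $j$ and $y$ when $\|w_j-w_y\|^2\le b/(2k^2)$, and call the connected components *clusters*. Within a connected set of at most $k+1$ classes, squared distances are at most $b/2$, so gaps lie in $[-o(b),b/3]$. Since $g(t_y)>b$, Lemma 1(i) forbids $k$ such gaps for one class. Thus every cluster has at most $k$ classes.

Inner gaps therefore lie in $[-o(b),b/3]$. Outer gaps are at least $a\triangleq b/(5k^2)$, and their mean is $\bar t_y=(1+o(1))b$. Raising the negative gaps to zero and applying Lemma 5, every class satisfies:
$$E(t_y)\ge V-o(b).\tag{6}$$

**Irregular clusters.** For $y$ in a cluster $G$, maximize $g$ over the outer gaps, with the same sum and with lower bound $a$. We call $y$ *regular* if $\tilde t_y$ is the only maximizer.

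If $y$ is not regular, Lemma 2 provides a two-level maximizer $t'$ with $i\ge1$ outer gaps equal to $a$. Its upper level is at least $\bar t_y$. Since $g(t')\ge g(t_y)>b$, Lemma 1(i) gives $|G|+i\le k$. Let $t''$ be obtained from $t'$ by setting the inner gaps and these $i$ gaps to zero. By Lemma 3, $|g(t'')-g(t')|=O(ne^{-b/2})$, which changes $\phi$ by $o(1)$ because of (1). Hence:
$$E(t_y)\ge E(t')\ge E(t'')+a-o(b)\ge V+a-o(b).$$
Together with (6), a cluster that contains an irregular class contributes at least $|G|V+a/2$ to (3).

**Regular clusters.** If all classes of $G$ are regular, then $E(t_y)\ge E(\tilde t_y)$, with equality only if $t_y=\tilde t_y$. The assumptions of Lemma 7 hold, so $G$ contributes at least $|G|V_{|G|}\ge|G|V$.

**Equality.** We have shown that $\mathcal E\ge nV$. For large $n$, the thresholds $b_1,\dots,b_{k-1}$ are increasing. By Lemma 6 with $C$ large enough, $m$ is the only index that attains $V$. The $m$-fold simplices attain $nV$, so all the inequalities above are equalities.

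Every cluster is therefore regular and has size $m$. By Lemma 7, weights coincide within each cluster, $h_y=w_y$, and all outer gaps equal $\beta_m$. Distinct clusters are at squared distance $2\beta_m$, which gives an $m$-fold simplex. ∎

*Proof of Proposition 1.* We may assume that $\varepsilon\ge1/n$, since the claim is otherwise trivial. Let $n'=m\lceil n/m\rceil$. Take an $m$-fold simplex on $n'$ classes with margin $\beta_m$, and delete $n'-n$ classes. Each remaining class has soft margin at least $g(t^{m,\beta_m})$, and penalty $n\beta_m(1-m/n')=(n-m)\beta_m+O(b/n)$. Hence $\min\mathcal E\le nV+O(b)$.

Here $b>n/(5k)$, and the cluster bounds of the previous proof did not use divisibility. Every cluster thus has a non-negative excess over $|G|V$. This excess is at least $c\varepsilon b$ in each of the following cases:

- the cluster is irregular;
- it is regular and its size is not $m$, by Lemma 6 and $b_{k-1}\le n$;
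- it is regular and its squared diameter exceeds $\varepsilon b$, by Lemma 7.

There are therefore $O(1/\varepsilon)$ such clusters, and the other clusters are the required groups. ∎

### C.5 Local Minima

*Proof of Proposition 3.* At an $m$-fold simplex with margin $\beta_m$, inner gaps vanish and outer gaps equal $\beta_m=b+\log n+O(1)$. Squared norms are $\beta_m(1-m/n)<2b$. The assumptions of Lemmas 4 and 7 thus hold strictly for each group, and so they hold in a neighborhood. There, (3) and these lemmas give $\mathcal E\ge nV_m$. As above, equality requires an $m$-fold simplex with the same groups and the same margin. ∎

### C.6 Normalized Features

*Proof of Proposition 2.* After rescaling, squared norms are at most $P=\beta_m(1-m/n)$, and we minimize $\sum_y\phi(g(t_y))$. Let $\epsilon_y=P-z_{yy}$. Then $\epsilon_y\ge\delta_y$ and $t_{jy}\ge-\epsilon_y$. The means $\bar w$ and $\bar h$ satisfy:
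$$-\langle\bar h,\bar w\rangle\le\tfrac14\|\bar h-\bar w\|^2\le\frac1{2n}\sum_y\epsilon_y.$$
Therefore:
$$\sum_{y}\sum_{j\ne y}t_{jy}=n^2P-n\sum_y\epsilon_y-n^2\langle\bar h,\bar w\rangle\le n^2P-\frac n2\sum_y\epsilon_y.\tag{7}$$
Combining (7) with Lemma 5, we obtain:
$$\sum_y\phi(g(t_y))+n^2P\ge\sum_y\Big[E(t_y)+\frac n2\epsilon_y\Big]\ge nV+\Big(\frac n2-2k\Big)\sum_y\epsilon_y.$$
For the $m$-fold simplices with margin $\beta_m$, the left-hand side equals $nV$.

Since $n>4k$, every minimizer has $\epsilon_y=0$ for all $y$. Thus $h_y=w_y$, $\|w_y\|^2=P$ and $t_{jy}=\frac12\|w_j-w_y\|^2$. Equality in (7) gives $\bar w=0$, so the gaps of each class sum to $nP=(n-m)\beta_m$. Each $t_y$ minimizes $E$ over $t\ge0$, so it is a permutation of $t^{m,\beta_m}$ by Lemma 5. This is an $m$-fold simplex.

For the last claim, let $m<k$. The minimizer of $\psi_m$ exceeds $b$, so $\min\psi_m\ge\min\psi_k+(k-m)b$. By (2):
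$$V_m\ge\min\psi_m+(n-m)\log\frac{n-k}k,\qquad V_k\le\min\psi_k+(n-k)\log(n-k).$$
Hence $V_m-V_k>b-(n-k)\log k$, which is non-negative by assumption. ∎
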